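# Decentralized No-Regret Learning in Lipschitz Aggregative Markov Games: A Population Threshold and the Value of Aggregate Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what an agent in an aggregative Markov game gains by observing the aggregate. We consider $K$ episodes of a game with $N$ agents and horizon $T$, in which actions contribute values from a fixed grid and the transitions are Lipschitz in the average contribution. Regret is measured against the best Markov policy. The opponents are arbitrary, except that within an episode they react only to states. In general Markov games this regret can be exponential in $T$. Fix the Lipschitz constant and the numbers of states and actions, none smaller than in our four-state hard instance. With aggregate feedback, we show that the optimal regret for large $K$ is $e^{\Theta(T/N)}\sqrt K$, up to logarithms and factors polynomial in $N$ and $T$. A polynomial-time algorithm attains the rate $\sqrt K$ once $N$ is at least of order $T^2$. Without aggregate feedback, if $N\asymp T^\alpha$ with $\alpha\ge1$, the optimal exponent $c$ in a bound $\mathrm{poly}(T)K^c$ is exactly $\alpha/(2\alpha-1)$. In that setting no polynomial-time algorithm attains any $c<1$ unless NP = RP. If all agents run our statistically optimal, exponential-time algorithm, the policies they actually play form an approximate coarse correlated equilibrium with respect to Markov deviations.

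**Index Terms:** aggregative Markov games, no-regret learning, aggregate feedback, decentralized learning, coarse correlated equilibrium

## I. Introduction

In fisheries, power grids and congested networks, many agents affect a shared state through one aggregate quantity. An agent can often observe this quantity, although it sees neither the policies nor the individual actions of the others. It also has no reason to expect that they run the same learning algorithm as it does.

Huang, Mu and Chen [1] model such systems as aggregative Markov games (AMGs), and ask whether decentralized algorithms can exploit the aggregate. Their variant of V-learning [3] is shown there to find an $\epsilon$-approximate coarse correlated equilibrium (CCE) in $\widetilde O(SAT^5/\epsilon^2)$ episodes, with $S$ states and $A$ actions per agent. A sequel [2] improves the bounds within a stage. In both papers the overall rate equals the rate known without the aggregate. The guarantee also concerns a policy constructed after learning, and it needs every agent to follow the algorithm. The good rewards observed during actual play in [1] lie outside the theory.

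The natural guarantee for actual play is low regret. In general Markov games it is unattainable, both statistically [4], [5] and computationally [6], [7]; see also [8]. Known positive results reveal the opponents' policies [5], [9], assume self-play [10], or replace the benchmark by the minimax value [4], [11]. Others limit the adversary's control of the transitions, through a corruption budget [12] or to a few fixed steps [13]. In an AMG the opponents control every transition, and it is the learner whose control is limited. D'Andrea and Light [14] use this fact in discounted self-play and obtain equilibria with an error of order $1/N$, which does not vanish with more data. We therefore ask:

> **When does an agent in an AMG have a no-regret algorithm, and does observing the aggregate change the answer?**

We study transitions that are $L$-Lipschitz in the average action, Markov comparators, and opponents who react only to states within an episode. Put $\lambda=LT/N$. The main results are as follows.

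- With aggregate feedback, regret $\widetilde O(e^{\lambda/2}\,\mathrm{poly}\cdot\sqrt K)$ is attainable in an unknown game (Theorem III.1). A factor $e^{\Omega(\lambda)}$ is necessary (Theorem IV.1). For fixed $L$, the threshold for no-regret learning is thus $N\approx T$, up to logarithms.
- With aggregate feedback, an algorithm using $O(TA)$ operations per episode has regret $\widetilde O(\mathrm{poly}\cdot K^c)$ with $c<1$ when $N>LST$, and with $c=1/2$ when $N\ge LS^2AT^2$ (Theorem III.3).
- Without aggregate feedback, we determine the optimal exponent of $K$ when $N$ is a power of $T$. It always exceeds $1/2$ (Theorems III.4 and IV.2). No exponent below $1$ is attainable in polynomial time unless NP = RP (Theorem IV.3).

The lower bounds hold in a known game with four states and two actions. Corollary IV.4 collects the exponents. To our knowledge, these are the first $\sqrt K$ regret bounds of polynomial size for a learner that affects the state, against opponents who control every transition and do not reveal their policies.

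**Paper Organization:** Section II gives the model. Section III presents the algorithms and their guarantees. Section IV states the lower bounds, and Section V concludes. The appendices contain the proofs.

## II. Preliminaries

**Aggregative Markov game.** There are $N$ agents, $T$ steps, $S$ states and $A\ge2$ actions per agent. The initial state is fixed. We take the view of one agent $i$ and drop its index. Let $y=\sigma(\boldsymbol a_{-i})$ be the aggregate of the other agents' actions, taking at most $M$ values. At step $t$ the agent receives $r^t(s,a,y)\in[0,1]$, and the next state has law $p^t(\cdot\mid s,a,y)$. We work with the loss $\ell^t=1-r^t$.

Unlike [1], we require the transitions to be aggregative too, as they are in the Fishermen Game of that paper. Any Markov game has this form with $y=\boldsymbol a_{-i}$, at the price of a large $M$.

**Influence.** The agent knows a number $\delta>0$ such that

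$$\sum_{s'}\Big(\max_a p^t(s'\mid s,a,y)-\min_a p^t(s'\mid s,a,y)\Big)\le\delta\qquad\text{for all }t,s,y.\tag{1}$$

We put $\lambda=\delta T$. Neither the rewards nor the effect of $y$ on the transitions are restricted.

In a *Lipschitz AMG*, each action contributes a value in $\{0,1/W,\dots,1\}$, and $y$ is the sum of the other agents' contributions. The kernel depends on the actions only through the average contribution $\bar a$ of all agents, and

$$\|p^t(\cdot\mid s,\bar a)-p^t(\cdot\mid s,\bar a')\|_1\le L|\bar a-\bar a'|.$$

Then $M\le NW$. Summing over the $W$ grid increments that one agent controls shows that (1) holds with $\delta=L/N$.

**Opponents.** Before episode $k$, the opponents choose a joint policy using all earlier episodes. It may be randomized and correlated. Within the episode it depends only on the visited states and the opponents' own randomness. This includes all Markov policies, and is assumed throughout. Some such restriction is needed: opponents who watched the agent's actions could reward one secret action sequence, even if the agent had no influence.

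The opponents' policy induces conditional laws $\nu^j(y^j\mid s^1,y^1,\dots,s^j)$. For a path $h=(s^1,y^1,\dots,s^t,y^t)$, let $\nu(h)$ be their product over $j\le t$.

**Policy and regret.** Let $\Pi$ be the set of the $A^{ST}$ deterministic Markov policies. Every randomized Markov policy is a mixture of these. The expected loss of $\pi\in\Pi$ at step $t$ of episode $k$ is

$$L_k^t(\pi)=\sum_h\nu(h)\,\ell^t(s^t,\pi^t(s^t),y^t)\prod_{j<t}p^j(s^{j+1}\mid s^j,\pi^j(s^j),y^j).\tag{2}$$

Let $L_k=\sum_tL_k^t$, and let $\ell_k^t$ be the loss actually incurred. Define

$$\mathrm{Reg}(\pi)=\sum_{k=1}^K\Big(\sum_t\ell_k^t-L_k(\pi)\Big),\qquad \mathrm{Reg}=\max_{\pi\in\Pi}\mathrm{Reg}(\pi),\qquad\overline{\mathrm{Reg}}=\max_{\pi\in\Pi}\mathbb E\,\mathrm{Reg}(\pi).$$

**Coarse correlated equilibrium.** A distribution over policy profiles is an *$\epsilon$-CCE with respect to Markov deviations* if no agent gains more than $\epsilon$ by switching to a fixed Markov policy. This is the deviation class of [10]. It is smaller than that of [1].

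**Decentralized learning.** The agent observes the states and its own actions and rewards. With *aggregate feedback* it also observes $y^t$ after acting at step $t$, as in [2]. There is no communication and no shared randomness.

## III. Decentralized No-Regret Learning in AMGs

### A. Algorithmic Design Ideas

The opponents change the agent's transition law from one episode to the next. The value of a Markov policy is then a polynomial of high degree in its decisions, with changing coefficients. An agent that ignores its own influence obtains a linear problem, but incurs an error of up to order $\delta T^2$ in every episode.

Our starting point is to **split each transition** as

$$p(s'\mid s,a,y)=g(s'\mid s,y)+f(s'\mid s,a,y),$$

where $f,g\ge0$ and $f$ is small. After seeing $y$ and $s'$, the agent can sample which part produced the transition. We call the step a *pivot* if it was $f$. At any other step the action has no effect on the future, and can be forgotten.

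An agent that **remembers only its pivots** therefore faces a decision tree with perfect recall, in which the value is linear in the usual sequence form. The tree is exponentially large. Its deep nodes are rarely reached, however, and a separate learning rate for each depth makes their total cost summable. When the kernel is unknown, we randomly cut episodes short so that all loss estimates remain optimistic.

The splitting is Nummelin's [15], with the coin sampled after the fact as in [16]. The closest idea in online learning is the conditioned occupancy measure of [13], which remembers a fixed set of adversarial steps. Here every step is adversarial, and the remembered steps are random. We also use importance weighting across policies [17], implicit exploration [18], soft Bellman updates on trees [19], [20], and regularized estimators from kernel bandits [21], [22].

### B. Algorithm Description

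Fix a failure probability $\rho\in(0,1)$, and put

$$\iota=\ln(8TS^2AMK/\rho),\qquad\Gamma=ST\ln A+\iota .$$

Suppose that $(t,s,a,y)$ was visited $c$ times before the current episode. Let $\hat p$ be its empirical transition law, with $\hat p=0$ if $c=0$. Set

$$b=\sqrt{\iota/\max\{1,c\}},\qquad\underline p=(\hat p-b)_+,\qquad\overline p=\hat p+b.$$

The bounds are *valid* if $\underline p\le p\le\overline p$ everywhere. If the kernel is known, take $\underline p=\overline p=p$.

**Algorithm 1 (Aggregate-weighted exponential weights).** Let $\gamma=\sqrt{\Gamma/(e^\lambda AK)}$ and $\eta=\gamma/T$. In episode $k$:

1. Draw a policy from $q_k(\pi)\propto\exp(-\eta\sum_{k'<k}\hat L_{k'}(\pi))$ and play it.
2. Independently *cut* each observed transition $t<T$ with probability $1-\underline p/\overline p$. Let $\tau$ be the first cut step, or $T$ if there is none.
3. For $t\le\tau$, compute
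$$u_t(\pi)=\mathbb I[\pi^t(s^t)=a^t]\prod_{j<t}\underline p^j(s^{j+1}\mid s^j,\pi^j(s^j),y^j),\qquad v_t=\prod_{j<t}\max_a\underline p^j(s^{j+1}\mid s^j,a,y^j).$$
4. With $\bar u_t=\sum_\pi q_k(\pi)u_t(\pi)$, set $\hat L_k(\pi)=\sum_{t\le\tau}\ell_k^t\,u_t(\pi)/(\bar u_t+\gamma v_t)$.

The second algorithm assumes $ST\delta<1$. For each $(t,s,y,s')$ it uses the split

$$g=\Big(\max_{a'}\underline p^t(s'\mid s,a',y)-\delta\Big)_+,\qquad f=\big(\underline p^t(s'\mid s,a,y)-g\big)_+ .$$

Its parameters are

$$R=\min\Big\{T-1,\Big\lfloor\frac{\ln K}{\ln(A/\delta)}\Big\rfloor\Big\},\qquad\Psi=\sum_{d=0}^R\binom{T-1}d\big(S\sqrt{A\delta}\big)^d,$$

$$\gamma=\frac1\Psi\sqrt{\frac\Gamma{AK}},\qquad\eta_d=\frac1T\sqrt{\frac{S\ln A}{AK}}\,(A\delta)^{-d/2}.$$

A *list* is a sequence of triples (step, state, action) with increasing steps. A *node* is a triple $x=(z,t,s)$, where $z$ is a list of $d\le R$ entries with steps before $t$. We call $d$ its depth. The children of the pair $(x,a)$ are all nodes whose list is $z$ followed by $(t,s,a)$.

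The agent keeps a table $G$, initially zero. At a node of depth $d$, define

$$Q(x,a)=G(x,a)+\sum_{x'\text{ child of }(x,a)}\Phi(x'),\qquad\Phi(x)=-\frac1{\eta_d}\ln\Big(\frac1A\sum_ae^{-\eta_dQ(x,a)}\Big),\tag{3}$$

and let $\mu(a\mid x)\propto e^{-\eta_dQ(x,a)}$.

**Algorithm 2 (Pivotal recall).** Start each episode with the empty list $z$ and $w=1$. At step $t$:

1. Let $x_t=(z,t,s^t)$. Play $a^t\sim\mu(\cdot\mid x_t)$ and put $w_t=w\,\mu(a^t\mid x_t)$.
2. If $t<T$, observe $y^t$ and $s^{t+1}$. Mark the transition *pass* with probability $g/\overline p$, *pivot* with probability $f/\overline p$, and *cut* otherwise. If $g+f>\overline p$, mark it cut.
3. At a pivot with $|z|<R$, append $(t,s^t,a^t)$ to $z$ and set $w=w_t$.
4. At a cut, or at a pivot that finds $z$ already full (an *overflow*), set $\tau=t$ and finish the episode arbitrarily.

If neither event occurs, set $\tau=T$. After the episode, add $\ell_k^t/(w_t+\gamma)$ to $G(x_t,a^t)$ for each $t\le\tau$.

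Nodes that were never visited have $Q=\Phi=0$ and need not be stored. To maintain (3), process $t=\tau,\dots,1$ and add the change in $\Phi(x_t)$ to $Q$ at the parent pair. An episode therefore takes $O(TA)$ real operations and table look-ups.

The third algorithm uses no aggregate feedback. Put $H=SAT$, assume $H\delta<1$, and let

$$\beta=\frac{\ln H}{\ln(1/(H\delta^2))}\in(0,1),\qquad\kappa=TH^2K^\beta .$$

For each nonempty list $z$, let $\chi_z(\pi)=1$ if $\pi^t(s)=a$ for all $(t,s,a)$ in $z$, and $\chi_z(\pi)=0$ otherwise. Let $\chi(\pi)$ be the vector of these features. Let $D$ be diagonal, with $D_{zz}=1/(KH^{d+1}\delta^{2d})$ when $z$ has $d+1$ entries.

**Algorithm 3 (No aggregate feedback).** Let $\gamma=\min\{\frac12,\sqrt{\kappa\ln|\Pi|/K}\}$ and $\eta=\gamma/(2\kappa)$. In episode $k$:

1. Form $q_k$ as in Algorithm 1. Play $\pi_k\sim\tilde q_k=(1-\gamma)q_k+\gamma\,\mathrm{Unif}(\Pi)$.
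2. Let $C=\mathbb E_{\tilde q_k}[\chi\chi^\top]$, $\Lambda=C+D$ and $\|\chi\|^2=\chi^\top\Lambda^{-1}\chi$.
3. Set $\hat L_k(\pi)=\chi(\pi)^\top\Lambda^{-1}\chi(\pi_k)\cdot\frac1T\sum_t\ell_k^t-\|\chi(\pi)\|/\sqrt K$.

Algorithms 1 and 3 take time exponential in $ST$.

### C. Theoretical Guarantees

All results here assume (1) and the opponents of Section II.

**Theorem III.1 (Regret with aggregate feedback).** With probability at least $1-\rho$, Algorithm 1 satisfies

$$\mathrm{Reg}=O\Big(e^{\lambda/2}\sqrt{SAT^3K\iota}+\sqrt{S^3AMT^4K\iota}\Big).$$

The second term is absent if the kernel is known.

**Corollary III.2 (CCE from actual play).** Suppose that every agent satisfies (1) and runs Algorithm 1 independently. Then $K=\widetilde O\big((e^\lambda SAT^3+S^3AMT^4)/\epsilon^2\big)$ episodes suffice for the following to hold with high probability: the uniform distribution on the $K$ profiles played is an $\epsilon$-CCE with respect to Markov deviations.

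**Theorem III.3 (Polynomial time).** Suppose $ST\delta<1$, and let $\omega=\ln(SAT)/\ln(A/\delta)<1$. With probability at least $1-\rho$, Algorithm 2 satisfies

$$\mathrm{Reg}=O\Big(\sqrt{SAT^4\iota}\;K^{\max\{1/2,\,\omega\}}+\sqrt{S^3AMT^4K\iota}\Big).$$

The exponent is $1/2$ if $\delta\le1/(S^2AT^2)$. The second term is absent if the kernel is known.

Algorithm 2 reacts to the aggregate within an episode. Copies of it are therefore not among the allowed opponents, and we claim no self-play guarantee for it.

**Theorem III.4 (No aggregate feedback).** If $SAT\delta<1$, then Algorithm 3 satisfies

$$\overline{\mathrm{Reg}}=O\Big(S^{3/2}AT^3\sqrt{\ln A}\;K^{(1+\beta)/2}\Big),\qquad\frac{1+\beta}2=\frac{\ln(1/\delta)}{\ln\big(1/(SAT\delta^2)\big)}.$$

*Proof sketch:* The full proofs are in Appendix A. Those of Theorems III.1 and III.3 have three steps.

*Step 1 (Optimism).* Cutting makes the law of the surviving paths no larger than the true law. Importance weighting therefore underestimates the loss of every Markov policy.

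*Step 2 (Variance).* By (1), each step inflates the second moment of the estimates only slightly.

*Step 3 (Conclusion).* A potential argument bounds the loss before the cut. Only $\widetilde O(\mathrm{poly}\cdot\sqrt K)$ episodes are cut.

*Key Lemmas:* Let $\mathbb E_k$ denote expectation given the past and the opponents' policy for episode $k$. Both lemmas assume that the bounds used in episode $k$ are valid.

**Lemma III.5.** In Algorithm 1, for all $t$ and $\pi\in\Pi$,

$$\mathbb E_k\Big[\mathbb I[t\le\tau]\frac{\ell_k^tu_t(\pi)}{\bar u_t}\Big]\le L_k^t(\pi),\qquad\mathbb E_k\Big[\mathbb I[t\le\tau]\frac{v_t}{\bar u_t}\Big]\le Ae^\lambda .$$

**Lemma III.6.** In Algorithm 2, let $d_t$ be the depth of $x_t$. Let $\chi^t(\pi)$ indicate that $\pi$ agrees with the list of $x_t$ and with $(t,s^t,a^t)$. Then

$$\mathbb E_k\Big[\mathbb I[t\le\tau]\frac{\ell_k^t\chi^t(\pi)}{w_t}\Big]\le L_k^t(\pi),\qquad\mathbb E_k\Big[\frac{\mathbb I[t\le\tau,\ d_t=d]}{w_t}\Big]\le A\binom{t-1}d(SA\delta)^d .$$

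## IV. Lower Bounds

All lower bounds use one Lipschitz AMG, denoted $\mathcal G(n,T)$, which the agent knows completely. It has four states, $N=16n$ agents and actions $\{0,1\}$. Let $X$ be the number of agents who play $1$.

Choose states $v_0,\dots,v_{16}$ such that every ordered pair of states, equal or not, occurs as $(v_e,v_{e+1})$. An Euler circuit of the complete directed graph with loops gives such a sequence. If $X=en+j$ with $0\le e\le15$ and $0\le j\le n$, the next state is $v_{e+1}$ with probability $j/n$ and $v_e$ otherwise. The reward is $\mathbb I[X>N/2]$ at step $T$ and zero earlier. Thus $L=32$, $\delta=2/n$ and $\lambda=2T/n$.

In each lower bound, the opponents draw deterministic Markov policies independently across episodes from a fixed unknown distribution.

**Theorem IV.1 (Small populations).** Consider any algorithm for $\mathcal G(n,T)$ with aggregate feedback.

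(a) If $\lambda\ge36$ and $K\ge2^{\lambda/6}$, some opponents force $\overline{\mathrm{Reg}}\ge e^{\lambda/40}\sqrt K/30$.

(b) There is an absolute constant $c>0$ such that, if $\lambda$ is large enough and $K\le e^{c\lambda/\ln\lambda}$, some opponents force $\overline{\mathrm{Reg}}\ge K/64$.

**Theorem IV.2 (Statistical value of the aggregate).** Let $J\ge1$ and $1\le m\le n$ be integers with $J(m+1)+2\le T$. For any algorithm without aggregate feedback and any $K$, some opponents in $\mathcal G(n,T)$ force

$$\overline{\mathrm{Reg}}\ge\frac1{12}\min\Big\{K\Big(\frac m{2n}\Big)^J,\ \sqrt{K(m/4)^J}\Big\}.$$

For example, let $n\ge16$, $T\ge19$ and $m=16$. For large $K$ the bound is $2^{\lfloor(T-2)/17\rfloor}\sqrt K/12$. Without the aggregate, the coefficient of $\sqrt K$ is thus exponential in $T$, however large the population is.

**Theorem IV.3 (Computational value of the aggregate).** Fix a rational $\alpha>0$ and let $n=\lceil T^\alpha\rceil$. Suppose that an algorithm runs in time $\mathrm{poly}(T,K)$, and that its actions in an episode do not depend on the aggregates of that episode. If it guarantees $\overline{\mathrm{Reg}}\le\mathrm{poly}(T)K^c$ in $\mathcal G(n,T)$ for some $c<1$ and all large $T$, then NP = RP.

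This covers algorithms without aggregate feedback, and also algorithms that commit to a Markov policy in each episode. Algorithm 2's use of the aggregate within an episode is therefore necessary, unless NP = RP.

To summarize, fix $S\ge4$, $A\ge2$, $W\ge1$, $L\ge32$ and a rational $\alpha>0$. Consider the Lipschitz AMGs with parameters at most these and with $N=16\lceil T^\alpha\rceil$. The *regret exponent* is the infimum of the numbers $c$ for which $\overline{\mathrm{Reg}}\le\mathrm{poly}(T)K^c$ can be guaranteed for all $K$ and all large $T$.

**Corollary IV.4.** The regret exponent is as follows. The last row assumes NP ≠ RP.

| | $\alpha<1$ | $1\le\alpha<2$ | $\alpha\ge2$ |
|---|---|---|---|
| Aggregate feedback | $1$ | $1/2$ | $1/2$ |
| Aggregate feedback, polynomial time | $1$ | in $[1/2,\,1/\alpha]$ | $1/2$ |
| No aggregate feedback | $1$ | $\alpha/(2\alpha-1)$ | $\alpha/(2\alpha-1)$ |
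| No aggregate feedback, polynomial time | $1$ | $1$ | $1$ |

## V. Conclusion

We studied regret against Markov policies in Lipschitz AMGs, with opponents who react only to states within an episode. With aggregate feedback, no-regret learning at polynomial cost becomes possible when the population is about as large as the horizon. In that range the aggregate has a provable value. It lowers the optimal exponent to $1/2$, and for polynomially larger populations it separates polynomial time from NP-hardness.

Three questions remain. First, the polynomial-time exponent is undetermined for $1\le\alpha<2$. Second, we do not know whether the factor $\sqrt M$ is needed when the kernel is unknown. Third, it is open whether one efficient algorithm can have $\sqrt K$ regret both against our opponents and against copies of itself.

## References

[1] S. Huang, Y. Mu, G. Chen, "Decentralized MARL for coarse correlated equilibrium in aggregative Markov games," arXiv:2603.27575, 2026.

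[2] S. Huang, Y. Mu, G. Chen, Q. Jia, "Exploiting aggregate feedback for decentralized equilibrium learning in Markov games," arXiv:2611.22762, 2026.

[3] C. Jin, Q. Liu, Y. Wang, T. Yu, "V-learning: A simple, efficient, decentralized algorithm for multiagent RL," arXiv:2110.14555, 2021.

[4] Y. Tian, Y. Wang, T. Yu, S. Sra, "Online learning in unknown Markov games," ICML, 2021.

[5] Q. Liu, Y. Wang, C. Jin, "Learning Markov games with adversarial opponents: Efficient algorithms and fundamental limits," ICML, 2022.

[6] Y. Abbasi-Yadkori, P. Bartlett, V. Kanade, Y. Seldin, C. Szepesvári, "Online learning in Markov decision processes with adversarially chosen transition probability distributions," NeurIPS, 2013.

[7] Y. Bai, C. Jin, T. Yu, "Near-optimal reinforcement learning with self-play," NeurIPS, 2020.

[8] D. Foster, N. Golowich, S. Kakade, "Hardness of independent learning and sparse equilibrium computation in Markov games," ICML, 2023.

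[9] W. Zhan, J. Lee, Z. Yang, "Decentralized optimistic hyperpolicy mirror descent: Provably no-regret learning in Markov games," ICLR, 2023.

[10] L. Erez, T. Lancewicki, U. Sherman, T. Koren, Y. Mansour, "Regret minimization and convergence to equilibria in general-sum Markov games," ICML, 2023.

[11] J. Liu, H. Luo, L. Ratliff, Z. Zhang, "Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games," arXiv:2611.01649, 2026.

[12] T. Jin, J. Liu, C. Rouyer, W. Chang, C.-Y. Wei, H. Luo, "No-regret online reinforcement learning with adversarial losses and transitions," arXiv:2305.17380, 2023.

[13] O. Schlisselberg, T. Lancewicki, Y. Mansour, "Online learning in MDPs with partially adversarial transitions and losses," arXiv:2602.09474, 2026.

[14] M. D'Andrea, B. Light, "Equilibrium in multi-agent reinforcement learning," arXiv:2608.22840, 2026.

[15] E. Nummelin, "A splitting technique for Harris recurrent Markov chains," Z. Wahrscheinlichkeitstheorie verw. Gebiete, 1978.

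[16] P. Mykland, L. Tierney, B. Yu, "Regeneration in Markov chain samplers," JASA, 1995.

[17] K. Eldowa, N. Cesa-Bianchi, A. Metelli, M. Restelli, "Information capacity regret bounds for bandits with mediator feedback," JMLR, 2024.

[18] G. Neu, "Explore no more: Improved high-probability regret bounds for non-stochastic bandits," NeurIPS, 2015.

[19] T. Kozuno, P. Ménard, R. Munos, M. Valko, "Learning in two-player zero-sum partially observable Markov games with perfect recall," NeurIPS, 2021.

[20] C. Fiegel, P. Ménard, T. Kozuno, R. Munos, V. Perchet, M. Valko, "Adapting to game trees in zero-sum imperfect information games," ICML, 2023.

[21] N. Chatterji, A. Pacchiano, P. Bartlett, "Online learning with kernel losses," ICML, 2019.

[22] G. Neu, J. Olkhovskaya, S. Vakili, "Adversarial contextual bandits go kernelized," ALT, 2024.

[23] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire, "The nonstochastic multiarmed bandit problem," SIAM J. Comput., 2002.

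[24] B. Huang et al., "Optimal gradient-based algorithms for non-concave bandit optimization," NeurIPS, 2021.

[25] M. Garey, D. Johnson, L. Stockmeyer, "Some simplified NP-complete graph problems," Theoret. Comput. Sci., 1976.

## Appendix A: Proofs for Section III

We use three elementary facts.

**Path sums.** Let $\varphi_j(s'\mid s,y)\ge0$ satisfy $\sum_{s'}\varphi_j(s'\mid s,y)\le c_j$. Summing from the last step backwards gives

$$\sum_h\nu(h)\prod_{j<t}\varphi_j(s^{j+1}\mid s^j,y^j)\le\prod_{j<t}c_j.\tag{4}$$

**Concentration.** If $Z_k\ge0$ is an adapted sequence, then $\prod_k(1+Z_k)e^{-\mathbb E_kZ_k}$ is a supermartingale. Hence, with probability at least $1-e^{-u}$,

$$\sum_k\ln(1+Z_k)\le\sum_k\mathbb E_kZ_k+u.\tag{5}$$

We combine this with $\ln(1+Z)\ge Z/(1+Z)$ or with $\ln(1+Z)\ge\min\{1,Z/2\}$.

**Exponential weights.** Suppose $\eta\hat L_k\ge-1$. The usual potential argument [23], with $e^{-x}\le1-x+x^2$ for $x\ge-1$, gives for every $\pi$

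$$\sum_k\langle q_k,\hat L_k\rangle\le\sum_k\hat L_k(\pi)+\frac{\ln|\Pi|}\eta+\eta\sum_k\langle q_k,\hat L_k^2\rangle.\tag{6}$$

In Theorems III.1 and III.3 we may assume $\iota\le K$, since $\mathrm{Reg}\le TK$. Note also that $\Gamma\le2ST\iota$.

**Lemma A.1.** In Algorithms 1 and 2, with probability at least $1-\rho/2$, the bounds are valid in all episodes and the total loss incurred after cuts is at most

$$\mathcal E=8\sqrt{S^3AMT^4K\iota}+T\iota .$$

If the kernel is known, there are no cuts.

*Proof:* By Hoeffding's inequality and a union bound, validity fails with probability at most $2TS^2AMKe^{-2\iota}\le\rho/4$.

Validity in an episode is determined before the episode starts. Here and below, we multiply every variable to which (5) is applied by its indicator. This changes nothing when all bounds are valid.

Under valid bounds, (1) gives $g\le\min_ap$ in Algorithm 2. Since $g+f=\max\{g,\underline p\}$, we have

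$$\underline p\le g+f\le p,\qquad\sum_{s'}g\le1,\qquad\sum_{s'}f\le S\delta,\tag{7}$$

where the last bound holds because $f\le\delta$ entrywise. In either algorithm, given the history up to $(s^t,a^t,y^t)$, step $t$ is thus cut with probability at most

$$\sum_{s'}p\,(1-\underline p/\overline p)\le\sum_{s'}(\overline p-\underline p)\le2Sb.$$

The radii $b$ at the $c$ visits to one tuple sum to at most $2\sqrt{c\iota}$. By Cauchy–Schwarz, their sum over all steps and episodes is at most $2T\sqrt{SAMK\iota}$.

Apply (5) step by step, with $Z$ twice the indicator of a cut. With probability at least $1-e^{-\iota}$, there are at most $8ST\sqrt{SAMK\iota}+\iota$ cuts. Each is followed by a loss of at most $T$. ∎

**Proof of Lemma III.5.** A transition occurs and survives with probability $p\,\underline p/\overline p\le\underline p$. Averaging over the drawn policy gives

$$\Pr[t\le\tau,\ h,\ a^t=a]\le\nu(h)\,\bar u_t(h,a).$$

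The first expectation is therefore at most $\sum_{h,a}\nu(h)\ell^tu_t(\pi)$. This is (2) with $\underline p$ in place of $p$, so it is at most $L_k^t(\pi)$.

The second expectation is at most $A\sum_h\nu(h)v_t$. By (1), $\sum_{s'}\max_a\underline p\le1+\delta$. Now (4) gives the bound $A(1+\delta)^{t-1}\le Ae^\lambda$. ∎

**Proof of Theorem III.1.** All step-$t$ variables are set to zero when $t>\tau$.

**Step 1: The comparator.** Let $Z=\gamma\ell_k^tu_t(\pi)/\bar u_t$. Since $v_t\ge\ell_k^tu_t(\pi)$, the step-$t$ term of $\gamma\hat L_k(\pi)$ is at most $Z/(1+Z)$. Apply (5) with $u=\Gamma$ to each pair $(t,\pi)$, and use Lemma III.5. With probability at least $1-Te^{-\iota}$,

$$\sum_k\hat L_k(\pi)\le\sum_kL_k(\pi)+T\Gamma/\gamma\qquad\text{for all }\pi\in\Pi.\tag{8}$$

**Step 2: Bias and variance.** Put $B_k^t=\gamma v_t/(\bar u_t+\gamma v_t)$. Then

$$\langle q_k,\hat L_k\rangle=\sum_{t\le\tau}\ell_k^t(1-B_k^t)\ge\sum_{t\le\tau}\ell_k^t-\sum_tB_k^t .$$

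By Cauchy–Schwarz and $u_t\le v_t$,

$$\eta\langle q_k,\hat L_k^2\rangle\le\eta T\sum_{t\le\tau}\frac{v_t\bar u_t}{(\bar u_t+\gamma v_t)^2}\le\sum_tB_k^t .$$

Apply (5) with $Z=\gamma v_t/\bar u_t$ for each $t$. With probability at least $1-Te^{-\iota}$, we get $\sum_{k,t}B_k^t\le T(\gamma KAe^\lambda+\iota)$.

**Step 3: Conclusion.** Combining these bounds with (6) and Lemma A.1 gives

$$\mathrm{Reg}\le\frac{2T\Gamma}\gamma+2T(\gamma KAe^\lambda+\iota)+\mathcal E=4T\sqrt{e^\lambda A\Gamma K}+2T\iota+\mathcal E .$$

The total failure probability is at most $\rho$. ∎

**Proof of Corollary III.2.** The other agents draw Markov policies before each episode, independently of agent $i$'s draw. Theorem III.1 therefore applies to every agent, with the drawn policies as its opponents. Use failure probability $\rho/(2N)$ for each.

By the Azuma–Hoeffding inequality, each agent's realized loss is within $O(T\sqrt{K\ln(2N/\rho)})$ of the sum of its expected losses under the drawn profiles, except with total probability $\rho/2$. Dividing by $K$ gives the claim. ∎

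**Proof of Lemma III.6.** A *marked path* consists of a path $h$ up to step $t$, a set $I\subseteq\{1,\dots,t-1\}$ of pivot steps, and the actions at the steps in $I\cup\{t\}$. It determines $x_1,\dots,x_t$, the weight $w_t$ and the loss at step $t$. The actions at pass steps are not recorded.

A pivot at step $j$ contributes $\mu(a^j\mid x_j)\,pf/\overline p\le\mu(a^j\mid x_j)f$ to the probability of the marked path. A pass contributes $\sum_a\mu(a\mid x_j)\,pg/\overline p\le g$, because $g$ does not depend on $a$. The probability of the marked path is therefore at most

$$w_t\,\nu(h)\prod_{j\in I}f^j\prod_{j<t,\ j\notin I}g^j,\tag{9}$$

where $f^j$ and $g^j$ are evaluated at its $j$-th transition.

Multiply (9) by $\ell^t\chi^t(\pi)/w_t$. This forces all recorded actions to be those of $\pi$. The sum over $I$ then produces $\prod_{j<t}(g^j+f^j)$, which is at most $\prod_{j<t}p^j$ by (7). Comparison with (2) proves the first claim.

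For the second claim, divide (9) by $w_t$ and fix $I$ with $|I|=d$. Apply (4) with $\varphi_j=\sum_af$ on $I$ and $\varphi_j=g$ elsewhere. This gives $(SA\delta)^d$. There are $\binom{t-1}d$ sets $I$ and $A$ choices of $a^t$. ∎

**Proof of Theorem III.3.** Let $\Phi_0$ be the sum of $\Phi$ over the nodes of depth zero. Put

$$\hat L_k(\pi)=\sum_{t\le\tau}\frac{\ell_k^t\chi^t(\pi)}{w_t+\gamma},\qquad B_k^t=\frac\gamma{w_t+\gamma}.$$

Again, step-$t$ variables are zero when $t>\tau$.

**Step 1: Upper bound on the final potential.** By (3), $\Phi(x)\le Q(x,a)+(\ln A)/\eta_d$ for every $a$. Apply this recursively with the actions of $\pi\in\Pi$. Exactly $\binom T{d+1}S^{d+1}$ nodes of depth $d$ have a list that agrees with $\pi$. The entries of $G$ selected by $\pi$ at these nodes, over all depths, sum to $\sum_k\hat L_k(\pi)$. Hence, after $K$ episodes,

$$\Phi_0\le\sum_k\hat L_k(\pi)+P_1,\qquad P_1=\sum_{d=0}^R\binom T{d+1}\frac{S^{d+1}\ln A}{\eta_d}.$$

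By Lemma III.6, the proof of (8) applies unchanged with $Z=\gamma\ell_k^t\chi^t(\pi)/w_t$.

**Step 2: Growth of the potential in one episode.** Only the pairs $(x_t,a^t)$ with $t\le\tau$ change, because their ancestors are pairs of the same kind. Let $\Delta Q_t$ and $\Delta\Phi_t$ be the changes in $Q(x_t,a^t)$ and $\Phi(x_t)$. Both are nonnegative, since (3) is monotone in $G$.

Write $\mu_t=\mu(a^t\mid x_t)$ and $\eta=\eta_{d_t}$. Then

$$\Delta\Phi_t=-\eta^{-1}\ln\big(1-\mu_t+\mu_te^{-\eta\Delta Q_t}\big).$$

Jensen's inequality, and $e^{-x}\le1-x+x^2/2$ for $x\ge0$, give

$$\mu_t\Delta Q_t-\tfrac\eta2\mu_t(\Delta Q_t)^2\le\Delta\Phi_t\le\mu_t\Delta Q_t .$$

Define $F_t=(w_t/\mu_t)\Delta\Phi_t$ and $\xi_k^t=w_t\Delta Q_t-F_t$. Both are nonnegative. If $x_{t'}$ is a child of $(x_t,a^t)$, then $w_{t'}/\mu_{t'}=w_t$. So (3) yields

$$F_t+\xi_k^t=w_t\Delta Q_t=\ell_k^t(1-B_k^t)+\sum_{t':\,x_{t'}\text{ child of }(x_t,a^t)}F_{t'}.\tag{10}$$

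By backward induction, $w_t\Delta Q_t$ is at most the total loss at the visited nodes of the subtree of $x_t$. In particular it is at most $T$. Therefore

$$\xi_k^t\le\min\Big\{T,\ \tfrac\eta2w_t(\Delta Q_t)^2\Big\}\le T\min\Big\{1,\frac{\eta_{d_t}T}{2w_t}\Big\}.\tag{11}$$

Summing (10) over $t\le\tau$ shows that $\Phi_0$ increases by exactly

$$\sum_{t\le\tau}\big(\ell_k^t(1-B_k^t)-\xi_k^t\big).$$

**Step 3: The error terms.** We have $\binom{t-1}d(SA\delta)^d\le\big[\binom{T-1}d(S\sqrt{A\delta})^d\big]^2$. Lemma III.6 thus gives $\mathbb E_k[\mathbb I[t\le\tau]/w_t]\le A\Psi^2$. By (5) with $Z=\gamma/w_t$,

$$\sum_{k,t}B_k^t\le T(\gamma KA\Psi^2+\iota).$$

Next apply (5) with $Z=\eta_{d_t}T/w_t$. Using (11), Lemma III.6 and $\sum_{t\le T}\binom{t-1}d=\binom T{d+1}$, we obtain

$$\sum_{k,t}\xi_k^t\le P_2+T^2\iota,\qquad P_2=T^2AK\sum_{d=0}^R\eta_d\binom T{d+1}(SA\delta)^d .$$

Each of these two bounds fails with probability at most $Te^{-\iota}$. Substituting $\eta_d$ gives

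$$P_1=P_2=T\sqrt{SAK\ln A}\sum_{d=0}^R\binom T{d+1}\big(S\sqrt{A\delta}\big)^d\le T^2\Psi\sqrt{SAK\ln A}.$$

Since $\Phi_0$ starts at zero, Steps 1–3 show that, for all $\pi\in\Pi$,

$$\sum_k\sum_{t\le\tau}\ell_k^t-\sum_kL_k(\pi)\le2P_1+2T\Psi\sqrt{A\Gamma K}+2T^2\iota=O\big(\Psi\sqrt{SAT^4K\iota}\big).$$

**Step 4: Depth and overflows.** Put $U=A/\delta$, so that $SAT=U^\omega$ and $U^R\le K$. Then $TS\sqrt{A\delta}=U^{\omega-1/2}$, and

$$\Psi\le\sum_{d\le R}\frac{U^{(\omega-1/2)d}}{d!}\le e\,K^{\max\{0,\,\omega-1/2\}}.$$

If $R=T-1$, there are no overflows. Otherwise $U^{R+1}>K$. By (7), each step is a pivot with conditional probability at most $S\delta$. An episode therefore overflows with probability at most

$$(ST\delta)^{R+1}=U^{(\omega-1)(R+1)}\le K^{\omega-1}.$$

By (5), there are at most $2K^\omega+\iota$ overflows, except with probability $e^{-\iota}$. Each is followed by a loss of at most $T$.

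Adding these losses and $\mathcal E$ proves the bound. The failure probability is at most $\rho/2+(3T+1)e^{-\iota}\le\rho$. ∎

**Proof of Theorem III.4.** We show that $\overline{\mathrm{Reg}}=O(T\sqrt{\kappa K\ln|\Pi|})$, which is the stated bound. It is trivial if $\gamma=1/2$, so assume $\gamma<1/2$.

**Step 1: Linear representation.** In (2), substitute the exact split $g=\min_ap$ and $f=p-g$, and expand the product. This gives $L_k(\pi)=T\,c^\top\chi(\pi)$ for a vector $c$ that depends on $k$.

By (1) and (4), $0\le Tc_z\le\delta^d$ for every list $z$ with $d+1$ entries. There are at most $H^{d+1}$ such lists, and $0\le d<T$. Hence $c^\top Dc\le1/K$.

**Step 2: Effective dimension.** For any distribution on $\Pi$, its matrix $C$ satisfies $C_{zz}\le1$. Also $(\Lambda^{-1})_{zz}\ge1/\Lambda_{zz}$. Therefore

$$\operatorname{tr}(C\Lambda^{-1})=\sum_z\big(1-D_{zz}(\Lambda^{-1})_{zz}\big)\le\sum_z\min\{1,1/D_{zz}\}\le\sum_zD_{zz}^{-\beta}.$$

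Since $H^{1+\beta}\delta^{2\beta}=1$, the last sum is at most $TH^{1+\beta}K^\beta\le\kappa$. As $q_k\le2\tilde q_k$, it follows that $\mathbb E_{q_k}\|\chi\|^2\le2\kappa$.

Let $C_0$ be the matrix of the uniform distribution. Relabeling the actions at each pair $(t,s)$ acts transitively on $\Pi$. It permutes the features and preserves $C_0$ and $D$. So $\chi(\pi)^\top(C_0+D)^{-1}\chi(\pi)$ is constant in $\pi$. It equals its mean, which is at most $\kappa$.

Since $\Lambda\succeq\gamma(C_0+D)$, we get $\|\chi(\pi)\|^2\le\kappa/\gamma$ for all $\pi$. Hence $|\hat L_k|\le2\kappa/\gamma=1/\eta$, and (6) applies.

**Step 3: Moments and conclusion.** The first term of $\hat L_k(\pi)$ has conditional mean $\chi^\top c-\chi^\top\Lambda^{-1}Dc$. By Cauchy–Schwarz and $\Lambda\succeq D$,

$$|\chi^\top\Lambda^{-1}Dc|\le\|\chi\|\sqrt{c^\top Dc}\le\|\chi\|/\sqrt K .$$

Its second moment is at most $\chi^\top\Lambda^{-1}C\Lambda^{-1}\chi\le\|\chi\|^2$. Thus

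$$\frac{L_k(\pi)}T-\frac{2\|\chi(\pi)\|}{\sqrt K}\le\mathbb E_k\hat L_k(\pi)\le\frac{L_k(\pi)}T,\qquad\mathbb E_k\hat L_k(\pi)^2\le4\|\chi(\pi)\|^2 .$$

Take expectations in (6), and add the cost $\gamma K$ of uniform exploration:

$$\frac{\overline{\mathrm{Reg}}}T\le\gamma K+2\sqrt{2\kappa K}+\frac{\ln|\Pi|}\eta+8\eta\kappa K=O\big(\sqrt{\kappa K\ln|\Pi|}\big).\qquad∎$$

## Appendix B: Proofs for Section IV

The notation of this appendix is local to it. Identify the four states with pairs $(z,b)\in\{\pm1\}^2$, and the agent's actions $0,1$ with $-1,+1$.

Let $Y$ be the number of opponents who play $1$. For any states $s',s''$ and sign $c$, the opponents can execute the following *instruction*: go to $s'$, except that if the agent plays $c$, go to $s''$ with probability $1/n$.

- For $c=+1$, take $Y=en$, where $(v_e,v_{e+1})=(s',s'')$.
- For $c=-1$, take $Y=en+n-1$, where $(v_e,v_{e+1})=(s'',s')$.

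A *move* to $s'$ is the instruction with $s''=s'$ and $c=+1$. At step $T$ the opponents can pay either $0$ or $1$, by taking $Y=0$ or $Y=N-1$. They draw all their random choices before the episode, so their policy is deterministic and Markov.

To *listen with sign $\theta$* is to flip $b$ with probability $1/n$ if $a\theta\ne b$, and otherwise to leave the state unchanged. This is an instruction, and the new bit satisfies

$$\mathbb E[b_{\rm new}\mid b,a]=(1-1/n)\,b+a\theta/n.\tag{12}$$

The first two constructions consist of an initial move, $J$ blocks and the payment. A block has $m$ listening steps followed by one move. Spare steps are filled with moves to a fixed state at the start of the episode.

We use the bound

$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\big\|\,\mathrm{Ber}(\tfrac{1+F}2)\big)=-\tfrac12\ln(1-F^2)\le F^2\qquad(|F|\le\tfrac12).\tag{13}$$

The idea of hiding progress by relabeling states comes from [4], [7]. The change of measure follows [23], and the reward in Theorem IV.2 resembles the polynomial bandits of [24].

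**Proof of Theorem IV.1.**

**Step 1: Construction.** Fix a secret $\theta\in\{\pm1\}^J$ and $\zeta\in(0,\frac12]$. The opponents maintain a hidden state $(z,b)$. The actual state is $(z\xi,b)$, where the fair sign $\xi$ is redrawn at the initial move and at the end of each block.

The initial move sets $z=b=1$. All listening steps have sign $+1$. The move that ends block $j$ sets $z=1$ if $z=1$ and $b=\theta_j$, and sets $z=-1$ otherwise. It also resets $b=1$. The payment is $\mathrm{Ber}(\frac{1+\zeta}2)$ if $z=1$, and $\mathrm{Ber}(\frac12)$ otherwise.

Let $\boldsymbol b\in\{\pm1\}^J$ list the values of $b$ just before the resets. The agent sees $\boldsymbol b$. At a listening step, the aggregate is a function of the current actual state. At a move it is a function of the next actual state, whose first coordinate is a fresh fair sign. At step $T$ it is a function of the payment.

The agent's observations therefore depend on $\theta$ only through the payment, whose conditional mean is $\frac12+\frac\zeta2\mathbb I[\boldsymbol b=\theta]$.

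**Step 2: Change of measure.** Let $K_\theta$ count the episodes with $\boldsymbol b=\theta$. Let $P_\theta$ be the law of the observations, and let $P_0$ be their law when all payments are fair coins. By (13) and the chain rule, $\mathrm{KL}(P_0\|P_\theta)\le\zeta^2\mathbb E_0K_\theta$. Since $\sum_\theta K_\theta=K$, the inequalities of Pinsker and Jensen give

$$2^{-J}\sum_\theta\mathbb E_\theta K_\theta\le K2^{-J}+K\zeta\sqrt{K2^{-J}}.\tag{14}$$

The Markov policy that plays $\theta_j$ throughout block $j$ obtains $\boldsymbol b=\theta$ with probability at least $q=(1-e^{-m/n})^J$.

Suppose $q\ge4\cdot2^{-J}$, and choose $\zeta=\min\{\frac12,\frac q4\sqrt{2^J/K}\}$. Then (14) is at most $Kq/2$. So, for some $\theta$,

$$\overline{\mathrm{Reg}}\ge\frac{\zeta Kq}4=\min\Big\{\frac{Kq}8,\ \frac{q^2\sqrt{2^JK}}{16}\Big\}.\tag{15}$$

**Step 3: Parameters.** For (a), take $m=3n$ and $J=\lfloor(T-2)/(3n+1)\rfloor$. Then $3\le\lambda/8-3/2\le J\le\lambda/6$ and $q\ge0.95^J\ge4\cdot2^{-J}$. Since $K\ge2^J$, the second term of (15) is the smaller one. It is at least $1.27^J\sqrt K/16\ge e^{\lambda/40}\sqrt K/30$.

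For (b), take $m=n\lceil\ln(2J)\rceil$, with $J$ the largest integer such that $J(m+1)+2\le T$. For large $\lambda$ we have $J\ge3$, $J=\Omega(\lambda/\ln\lambda)$ and $q\ge1/2$. Then (15) is at least $K/64$ whenever $K\le2^J$. ∎

**Hiding the whole state.** In the next two proofs, the actual state at each step $t\ge2$ is the image of the hidden state under an independent uniform permutation of the four states. An instruction on hidden states translates into an instruction on actual states.

The actual states are then independent and uniform, whatever happens to the hidden state. We may regard them as drawn in advance. Consider an agent that does not use the aggregates of the current episode. Given the past, its action vector $a$ is independent of the remaining randomness of the episode. Conditionally on $a$ and the actual states, the hidden state evolves as if $a$ had been fixed beforehand.

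**Proof of Theorem IV.2.**

**Step 1: Construction.** Fix $\theta\in\{\pm1\}^{J\times m}$ and $\zeta\in(0,\frac12]$. The initial move makes $z$ a random sign with mean $\zeta$, and $b$ an independent fair sign. Step $l$ of block $j$ listens with sign $\theta_{jl}$. The move that ends a block replaces $z$ by $zb$, and $b$ by a fresh fair sign. The payment is $(1+z)/2$.

Given $a$, the blocks are independent. By (12), the mean payment is $(1+F_\theta(a))/2$, where

$$F_\theta(a)=\zeta\prod_{j=1}^J\sum_{l=1}^mc_la_{jl}\theta_{jl},\qquad c_l=\frac1n\Big(1-\frac1n\Big)^{m-l}.$$

Put $\mu=\sum_lc_l=1-(1-1/n)^m\ge m/(2n)$. Then $|F_\theta|\le\zeta\mu^J$, and the Markov policy $a=\theta$ attains $F_\theta=\zeta\mu^J$. For fixed $a$ and uniform $\theta$,

$$\mathbb E F_\theta(a)=0,\qquad\mathbb E F_\theta(a)^2=\zeta^2\Big(\sum_lc_l^2\Big)^J\le\zeta^2(m/n^2)^J .$$

**Step 2: Change of measure.** Define $P_\theta$ and $P_0$ as before, and choose

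$$\zeta=\min\Big\{\tfrac12,\ \sqrt{(n^2/m)^J/(8K)}\Big\}.$$

By (13), the average of $\mathrm{KL}(P_0\|P_\theta)$ over $\theta$ is at most $K\zeta^2(m/n^2)^J\le1/8$. The average total variation distance is therefore at most $1/4$.

The sum $\sum_kF_\theta(a_k)$ lies in an interval of length $2K\zeta\mu^J$. It has mean zero under $P_0$ with uniform $\theta$. Its mean under $P_\theta$, averaged over $\theta$, is thus at most $K\zeta\mu^J/2$.

Hence some $\theta$ forces $\overline{\mathrm{Reg}}\ge K\zeta\mu^J/4$. Substituting $\zeta$ and $\mu\ge m/(2n)$ gives the theorem. ∎

**Proof of Theorem IV.3.** Take a graph with nonempty edge set $E$ on the vertices $2,\dots,T-1$, adding isolated vertices to make $T$ large. In each episode the opponents draw a uniform edge $\{u,v\}$.

Step $1$ makes $z$ and $b$ independent fair signs. Step $u$ listens with sign $+1$, acting on $z$ in place of $b$. Step $v$ listens with sign $+1$, acting on $b$. The other steps preserve the hidden state. The payment is $(1-zb)/2$.

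By (12), the mean payment given $a$ and the edge is $\frac12-a_ua_v/(2n^2)$. The vector $a$ is independent of the edge, so the mean payment given $a$ is

$$\frac12-\frac1{2n^2}+\frac{\mathrm{cut}(a)}{n^2|E|},$$

where $\mathrm{cut}(a)$ counts the edges with $a_u\ne a_v$. A maximum cut defines a Markov policy. Consequently,

$$\overline{\mathrm{Reg}}\ge\frac K{n^2|E|}\Pr[\text{none of }a_1,\dots,a_K\text{ is a maximum cut}].$$

Under the assumed regret bound, this probability is at most $1/4$ for some $K=\mathrm{poly}(T)$.

The interaction can be simulated in randomized polynomial time, up to negligible sampling error. Returning the best of $a_1,\dots,a_K$ then finds a maximum cut with probability at least $2/3$. Since MAX-CUT is NP-complete [25], NP = RP. ∎

**Proof of Corollary IV.4.** Every exponent is at most $1$, because $\overline{\mathrm{Reg}}\le TK$. Every exponent is at least $1/2$: rewards are unrestricted, so the agent can be asked to guess a bit that the opponents bias by $\pm\Theta(K^{-1/2})$, and the standard two-point argument gives regret $\Omega(\sqrt K)$.

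If $\alpha<1$, then $\lambda=\Theta(T^{1-\alpha})$. Theorem IV.1(b) gives linear regret for superpolynomially many episodes, which settles the first column.

Now let $\alpha\ge1$. Then $\lambda=O(1)$ and $M=\mathrm{poly}(T)$, so Theorem III.1 with $\rho=1/(2K)$ gives the first row.

For $\alpha>1$ and large $T$, the hypotheses of Theorems III.3 and III.4 hold. As $T\to\infty$, we have $\omega\to1/\alpha$ and $(1+\beta)/2\to\alpha/(2\alpha-1)$. This gives the upper bounds in the second and third rows. For $\alpha=1$ those bounds are trivial.

For the lower bound in the third row, fix $J$ and take

$$n=\lceil T^\alpha\rceil,\qquad m=\lfloor T/(2J)\rfloor,\qquad K=\lceil(n^2/m)^J\rceil=\Theta\big(T^{(2\alpha-1)J}\big).$$

For large $T$, Theorem IV.2 gives $\overline{\mathrm{Reg}}\ge(n/2)^J/12=\Omega(T^{\alpha J})$. A bound $O(T^{c_0}K^c)$ therefore requires $\alpha J\le c_0+c(2\alpha-1)J$ for every $J$. Hence $c\ge\alpha/(2\alpha-1)$.

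The last row is Theorem IV.3. ∎
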